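# Online Learning with Hints and Movement Costs: Sharp Regret via the Porous Medium Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization on the unit ball when the learner sees a hint about each cost vector and pays $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$ for moving. Up to logarithmic factors, the minimax regret is known to be $T^{1/(2+\epsilon)}$ with directional hints, and $T^{(1-\epsilon)/2}$ for $\epsilon<1$ when lengths are hinted too. We determine the leading constants and give algorithms that attain them. In one dimension, both games are governed by the *porous medium equation* $\partial_\tau w=\Lambda (w^m)''$, with $m=1+\epsilon$ and $m=\frac{1+\epsilon}{1-\epsilon}$ respectively. The two known rates are the spreading rate $T^{1/(m+1)}$ of its Barenblatt solution, and integrating that solution twice gives an asymptotically optimal potential. In dimension three and above, a normalized optimistic gradient method is asymptotically optimal. We also find the exact coefficient of $\log T$ for length hints with $\epsilon\ge1$.

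## 1 Introduction

In online linear optimization (OLO), a learner repeatedly picks a point $x_t$ in the unit ball of $\mathbb R^n$, is charged $\langle c_t,x_t\rangle$, and competes with the best fixed point. This game is understood down to its leading constant. In one dimension the minimax regret is asymptotic to $\sqrt{2T/\pi}$ [8], and in the limit the optimal strategy follows a potential that solves the heat equation. In dimension three and above the regret is $\sqrt T$, and gradient descent is optimal [1]. The connection with diffusion has become a general method for designing algorithms [11, 17].

A hint that is positively correlated with the next cost vector reduces the regret to $O(\log T)$ [9, 12]. Later work allowed hints that are sometimes wrong [3], numerous [4], or scarce [5].

**Hints and movement.** Following a hint requires moving. Bhaskara, Cutkosky, Kumar, and Purohit [6] charge $\gamma\|x_{t+1}-x_t\|^{1+\epsilon}$ for this. They obtain regret $\tilde\Theta(T^{1/(2+\epsilon)})$ when hints indicate direction only. When hints also indicate length, they obtain $\tilde\Theta(T^{(1-\epsilon)/2})$ for $\epsilon<1$ and logarithmic regret for $\epsilon\ge1$. The two exponents come from separate calculations, and the upper and lower bounds differ by powers of $\log T$. Neither exponent is $1/2$, so the heat equation cannot describe these games. What takes its place, and what are the optimal strategies?

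Continuum limits have been studied for other switching costs [7, 17]. For instance, a linear movement cost without hints only changes the diffusivity of the heat equation [17]. The porous medium equation is known to arise in martingale transport when a power of the volatility is penalized [2, 14], and this is the closest precedent for our one-dimensional lower bound. We are not aware of earlier work that connects it to regret, or that finds leading constants in the model of [6].

**Our results.** Let $\alpha,\beta$ be the hint-quality parameters of [6], recalled in Section 2. Put $a=\alpha/\sqrt\beta$ and $C_\epsilon=\frac{2+\epsilon}{2+2\epsilon}(2+2\epsilon)^{1/(2+\epsilon)}$. For $m>1$ define

$$Z_m=\int_{-1}^1(1-y^2)^{\frac1{m-1}}\,dy,\qquad \theta_m=\left(\frac{4(m-1)}{(m+1)Z_m^2}\right)^{\frac m{m+1}}.$$

Up to lower-order terms, the minimax regret is as follows.

| Hints | $n=1$ | Higher dimensions |
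|---|---|---|
| Direction, $\epsilon>0$ | $\theta_{1+\epsilon}\,C_\epsilon(\gamma T)^{\frac1{2+\epsilon}}$ | $C_\epsilon\left(\gamma T/\alpha^{1+\epsilon}\right)^{\frac1{2+\epsilon}}$ for $n\ge2$ |
| Direction and length, $0<\epsilon<1$ | $\theta_{\frac{1+\epsilon}{1-\epsilon}}\,\gamma\, a^{-\frac{1+\epsilon}2}\,T^{\frac{1-\epsilon}2}$ | $\gamma\left(\frac{1+\sqrt{1-a^2}}a\right)^{1+\epsilon}T^{\frac{1-\epsilon}2}$ for $n\ge3$ |
| Direction and length, $\epsilon\ge1$ | $O(1)$ | $\frac{(1-a^2)\min(1,\sqrt\beta)}{2\alpha}\log T$ for $n\ge2$ |

Our main result is the pair of one-dimensional polynomial entries (Theorems 3.6 and 4.2). Each equals $u(T,0)$, where $u$ is an explicit solution of

$$\partial_\tau u=\Lambda\,(u'')^m,\qquad u(0,S)=|S|.$$

The curvature $w=u''$ is the Barenblatt solution of the porous medium equation [16]. For example, correct signs and quadratic movement cost give regret asymptotic to $(243\gamma T/256)^{1/3}$. Perfect hints and $\epsilon=1/2$ give $(8/\pi^2)^{3/4}\gamma T^{1/4}$. The factor $\theta_m$ tends to the classical $\sqrt{2/\pi}$ as $m\to1$. The transition at $\epsilon=1$ found in [6] is the point where $m$ becomes infinite.

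The higher-dimensional polynomial entries are Theorems 3.3 and 4.3, and the logarithmic entry is Theorems 3.7 and 4.4. For perfect hints, $n\ge2$ and $\epsilon\le1$, the minimax regret is exactly $\gamma(T-1)^{(1-\epsilon)/2}$ for all large $T$ (Proposition 4.5). The polynomial entries are unchanged if the number of bad hints is little-$o$ of the squared regret.

## 2 Preliminaries

Fix $\gamma,\epsilon>0$ and write $p=1+\epsilon$. In round $t\in[T]$ the learner receives a hint, plays $x_t\in\mathbb R^n$ with $\|x_t\|\le1$, and then sees $c_t$ with $\|c_t\|\le1$. Norms are Euclidean and logarithms are natural. With $S_t=c_1+\dots+c_t$, the regret is

$$\mathcal R=\|S_T\|+\sum_{t=1}^T\langle c_t,x_t\rangle+\gamma\sum_{t=1}^{T-1}\|x_{t+1}-x_t\|^p .$$

We use the two hint models of [6], with $0<\alpha\le1$ and $\beta\ge\alpha^2$.

* **(D)** The hint is a unit vector $d_t$. The round is *good* if $\langle c_t,d_t\rangle\ge\alpha\|c_t\|^2$. For $n=1$ this just says $c_td_t\ge0$, so in that case we set $\alpha=1$.
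* **(L)** The hint also includes $\lambda_t\in[0,1]$. The round is *good* if $\langle c_t,\lambda_td_t\rangle\ge\alpha\|c_t\|^2$ and $\lambda_t^2\le\beta\|c_t\|^2$. With $g_t=\lambda_td_t/\alpha$ and $a=\alpha/\sqrt\beta$, this reads

$$\langle c_t,g_t\rangle\ \ge\ \|c_t\|^2\ \ge\ a^2\|g_t\|^2. \tag{1}$$

Hints are *perfect* in (L) if $\alpha=\beta=1$, which forces $c_t=\lambda_td_t$ in good rounds. Let $B$ be the number of bad rounds, and let $\mathcal R^*_T$ be the minimax regret over inputs with $B=0$. The learner knows $T$ and the parameters. Our algorithms are deterministic, and our lower bounds hold for randomized algorithms against oblivious adversaries.

Asymptotic notation refers to $T\to\infty$ with all other parameters fixed, including an auxiliary $\delta\in(0,1)$. It is uniform over rounds and inputs.

## 3 Algorithms

Our algorithms first turn the hint into a ball with center $z_t$ and radius $\rho\|z_t\|$:

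$$(z_t,\rho)=\begin{cases}\left(d_t/(2\alpha),\ 1\right)&\text{in (D)},\\ \left(\frac{1+a}2g_t,\ \frac{1-a}{1+a}\right)&\text{in (L) with }n=1,\\ \left(g_t,\ \sqrt{1-a^2}\right)&\text{in (L) with }n\ge2.\end{cases}$$

In every round $\|z_t\|\le1/\alpha$. In (L) put $\kappa=\frac{1-\rho}{1+\rho}$, so that $\kappa=a$ when $n=1$.

Until Section 3.4 we work in the *polynomial regime*, meaning (D) with any $\epsilon>0$ or (L) with $\epsilon<1$. Define

$$(m,\Lambda)=\begin{cases}\left(p,\ \gamma\alpha^{-p}\right)&\text{in (D)},\\ \left(\frac p{2-p},\ \gamma\left(1-\frac p2\right)\left(\frac{\gamma p}\kappa\right)^{\frac p{2-p}}\right)&\text{in (L)},\end{cases}$$

and

$$R=(\Lambda T)^{\frac1{m+1}},\qquad r_0=(2m\Lambda T)^{\frac1{m+1}},\qquad V_T=\frac{r_0}2+\Lambda Tr_0^{-m}=\frac{m+1}{2m}\,r_0 .$$

Then $V_T=\Theta(R)$ and $\Lambda R^{-m}=R/T$. Substitution gives $V_T=C_\epsilon(\gamma T/\alpha^p)^{1/(2+\epsilon)}$ in (D) and $V_T=\gamma\kappa^{-p/2}T^{1-p/2}$ in (L). So the polynomial entries of the table are $\theta_mV_T$ for $n=1$ and $V_T$ otherwise.

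As in optimistic online learning [15], both algorithms act as though the next cost will be near $z_t$.

> **Algorithm 1** Optimism with a running normalizer.
> For $t=1,\dots,T$:
> 1. Compute $z_t$ and set $P_t=S_{t-1}+z_t$.
> 2. Set $r_t=\max(r_{t-1},\|P_t\|)$ and play $x_t=-P_t/r_t$.

> **Algorithm 2** Averaged slope, for $n=1$.
> Input: convex, 1-Lipschitz potentials $\Phi_t$.
> For $t=1,\dots,T$: compute $z_t$ and play $x_t=-\frac12\int_{-1}^1\Phi_t'\big(S_{t-1}+(1+\rho y)z_t\big)\,dy$.

### 3.1 Basic properties

Informally, a learner with step size $w$ moves about $(1+\rho)w\|z_t\|$ per round and earns $\frac{1-\rho^2}2w\|z_t\|^2$ from the hint. The first lemma bounds the net price by $\Lambda w^m$. This is where the nonlinear equation comes from.

**Lemma 3.1.**

1. *In a good round, $\|c_t-z_t\|\le\rho\|z_t\|$.*
2. *For every $w>0$, we have $\gamma\big((1+\rho)w\|z_t\|\big)^p-\frac{1-\rho^2}2w\|z_t\|^2\le\Lambda w^m$. If each of the two terms is multiplied by a factor $1+o(1)$, the bound becomes $(1+o(1))\Lambda w^m$.*

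*Proof.* 1. In (D), $\|c_t-z_t\|^2=\|z_t\|^2+\|c_t\|^2-\langle c_t,d_t\rangle/\alpha\le\|z_t\|^2$. In (L) with $n=1$, condition (1) says that $c_t$ lies between $ag_t$ and $g_t$. In general it gives $\|c_t-g_t\|^2\le\|g_t\|^2-\|c_t\|^2\le(1-a^2)\|g_t\|^2$.

2. In (D) the second term vanishes and the first equals $\Lambda w^m$. In (L), put $v=(1+\rho)w\|z_t\|$. The expression is then $\gamma v^p-\kappa v^2/(2w)$. Its maximum over $v\ge0$ is $\Lambda w^m$, attained at $v=(\gamma pw/\kappa)^{1/(1-\epsilon)}$. The last claim holds because $\Lambda$ is continuous in $\gamma$ and $\kappa$. □

The next lemma does the accounting for both algorithms.

**Lemma 3.2.** *Suppose there are numbers $W$, $G_t$ and $0<w_t=O(1/R)$ such that, with $q_t=w_t\|z_t\|$:*

*(a) $\|S_T\|+\sum_t\langle c_t,x_t\rangle\le W-\sum_t(G_t+\Lambda w_t^m)$.*

*(b) In good rounds, $G_t\ge(1-o(1))\frac{1-\rho^2}2w_t\|z_t\|^2$ and, if $t<T$,*
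$$\|x_{t+1}-x_t\|\le(\rho+o(1))q_t+(1+o(1))q_{t+1}+O(1/T).$$

*(c) In all rounds, $G_t\ge-O(1/R)$ and, if $t<T$, $\|x_{t+1}-x_t\|=O(1/R)$.*

*Then $\mathcal R\le W+o(R)+O(B/R)$.*

*Proof.* Jensen's inequality gives $(\sum_i k_iy_i)^p\le(\sum_ik_i)^{p-1}\sum_ik_iy_i^p$ for nonnegative numbers. Apply it to (b) with $(y_1,y_2,y_3)=(q_t,q_{t+1},1)$, and use (c) in bad rounds. This yields

$$\sum_{t<T}\|x_{t+1}-x_t\|^p\le(1+o(1))\sum_{t\le T}\big((1+\rho)q_t\big)^p+O(1+B/R).$$

Every $q_t$ is $O(1/R)$, so (a) and (c) give

$$\mathcal R\le W+\sum_{t\text{ good}}\Big[(1+o(1))\gamma\big((1+\rho)q_t\big)^p-G_t-\Lambda w_t^m\Big]+O(1+B/R).$$

By (b) and Lemma 3.1(2), each bracket is at most $o(w_t^m)=o(R/T)$. □

### 3.2 A bound for every dimension

**Theorem 3.3.** *In the polynomial regime, Algorithm 1 has regret at most $V_T+o(R)+O(B/R)$.*

*Proof.* Put $w_t=1/r_t$, $e_t=c_t-z_t$ and $G_t=\frac{w_t}2(\|z_t\|^2-\|e_t\|^2)$. Let

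$$H_t=\frac{r_t}2+\frac{\|S_t\|^2}{2r_t}\ \ge\ \|S_t\|.$$

Since $2\langle c_t,P_t\rangle=\|S_t\|^2-\|S_{t-1}\|^2+\|z_t\|^2-\|e_t\|^2$, we have

$$\langle c_t,x_t\rangle+G_t+H_t-H_{t-1}=\frac{r_t-r_{t-1}}2\left(1-\frac{\|S_{t-1}\|^2}{r_{t-1}r_t}\right).$$

If $r_t>r_{t-1}$, then $\|S_{t-1}\|\ge r_t-1/\alpha$. Using $1-y^2\le2(1-y)$, the right side is therefore always at most $\frac{r_t-r_{t-1}}{\alpha r_t}\le\frac1\alpha\log\frac{r_t}{r_{t-1}}$. Now sum over $t$, using $r_T\le r_0+T+1/\alpha$ and $w_t\le1/r_0$. This proves condition (a) of Lemma 3.2 with $W=V_T+O(\log T)$.

The point $x_{t+1}$ is the projection of $-P_{t+1}/r_t$ onto the unit ball, and $P_{t+1}-P_t=e_t+z_{t+1}$. Hence

$$\|x_{t+1}-x_t\|\le w_t(\|e_t\|+\|z_{t+1}\|).$$

Also $r_{t+1}\le r_t+O(1)$, so $w_t=(1+o(1))w_{t+1}$. Conditions (b) and (c) now follow from Lemma 3.1(1) and the boundedness of $e_t$ and $z_t$. □

### 3.3 One dimension

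On the line, the learner does better by letting its step size depend on $S_{t-1}$ and on the time remaining. Write $k=1/(m-1)$ and $Z=Z_m$. Let $Y$ have density $(1-y^2)^k/Z$ on $[-1,1]$, and define

$$u(\tau,S)=\mathbb E\,|S-\ell(\tau)Y|,\qquad \ell(\tau)^{m+1}=(m+1)(k+1)Z\,(2/Z)^m\,\Lambda\tau .$$

Primes denote derivatives in the space variable. The function $u''$ is the classical Barenblatt solution of mass 2 [16]. We verify directly what we need about it.

**Lemma 3.4.** *For $\tau>0$ we have $\partial_\tau u=\Lambda(u'')^m$. Moreover, $u(\tau,0)=(\tau/T)^{1/(m+1)}\theta_mV_T$.*

*Proof.* Let $U(y)=\mathbb E|y-Y|$, so that $u=\ell\,U(S/\ell)$ and $U''(y)=2(1-y^2)_+^k/Z$. The function $U-yU'$ vanishes for $|y|\ge1$ and has derivative $-yU''$. It therefore equals $(1-y^2)_+^{k+1}/((k+1)Z)$. With $y=S/\ell$, and since $km=k+1$,

$$\partial_\tau u=\frac{d\ell}{d\tau}\cdot\frac{(1-y^2)_+^{k+1}}{(k+1)Z},\qquad (u'')^m=\left(\frac2{Z\ell}\right)^m(1-y^2)_+^{k+1}.$$

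The equation now follows from the choice of $\ell$. Finally, $u(\tau,0)=\ell/((k+1)Z)$, so

$$u(\tau,0)^{m+1}=(m+1)\Lambda\tau\left(\frac{2(m-1)}{mZ^2}\right)^m,\qquad\text{while}\qquad V_T^{m+1}=(m+1)\Lambda T\left(\frac{m+1}{2m}\right)^m .$$

Dividing gives the second claim. □

To stay away from the singularity at $\tau=0$, set $u_t(S)=u((1+\delta)T-t,S)$ for $t\in[0,T]$. The following estimates are proved in the Appendix.

**Lemma 3.5.** *Uniformly over $|t-t'|\le1$ and $|S-S'|=O(1)$:*

1. *$u_t$ is convex, $C^2$ and 1-Lipschitz, and $|S|\le u_t(S)\le|S|+u_t(0)$.*
2. *$u_t''=O(1/R)$, it vanishes outside an interval $|S|\le O(R)$, and $u_{t'}''(S')=u_t''(S)+o(1/R)$.*
3. *$u_{t'}'(S)=u_t'(S)+O(1/T)$.*
4. *For $t\ge1$, $u_{t-1}(S)-u_t(S)=\Lambda u_t''(S)^m+o(R/T)$.*

Near the edge of its support, $u_t''$ can change by a large factor in one step. We correct this by mixing in a strictly convex function:

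$$\Phi_t(S)=(1-\delta)u_t(S)+\delta\sqrt{R^2+S^2}.$$

**Theorem 3.6.** *Let $n=1$. In the polynomial regime, Algorithm 2 with these potentials has regret at most*
$$(1+\delta)\theta_mV_T+2\delta R+o(R)+O(B/R).$$

*Proof.* The plays are feasible because $|\Phi_t'|\le1$. We apply Lemma 3.2 with

$$w_t=\Phi_t''(S_{t-1}),\qquad G_t=\Phi_t(S_{t-1})-\Phi_t(S_t)-c_tx_t .$$

The second derivative of $\sqrt{R^2+S^2}$ is $f(S)=R^2(R^2+S^2)^{-3/2}\le1/R$. In particular $0<w_t=O(1/R)$.

*Condition (a).* Telescoping gives

$$\Phi_T(S_T)+\sum_tc_tx_t=\Phi_0(0)-\sum_tG_t-\sum_t\big(\Phi_{t-1}(S_{t-1})-\Phi_t(S_{t-1})\big).$$

By convexity, $w_t^m\le(1-\delta)u_t''(S_{t-1})^m+\delta R^{-m}$. By Lemma 3.5(4), each term of the last sum is then at least $\Lambda w_t^m-(\delta+o(1))R/T$. Since $\Phi_T(S)\ge|S|$, condition (a) holds with $W=u_0(0)+2\delta R+o(R)$. Lemma 3.4 gives $u_0(0)\le(1+\delta)\theta_mV_T$.

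*Conditions (b) and (c).* We first claim that

$$\Phi_t''(S')=(1+o(1))\,\Phi_t''(S)\quad\text{whenever }|S-S'|=O(1). \tag{2}$$

The function $f$ has this property because $|f'/f|=O(1/R)$. The function $u_t''$ changes by $o(1/R)$, and it changes at all only when $|S|=O(R)$, where $f(S)=\Omega(1/R)$. This proves (2).

From (2) we obtain

$$x_t=-\Phi_t'(S_{t-1})-(1+o(1))w_tz_t,\qquad \Phi_t'(S_t)=\Phi_t'(S_{t-1})+(1+o(1))w_tc_t .$$

Lemma 3.5(3) and Taylor's theorem then give

$$x_t-x_{t+1}=(1+o(1))w_tc_t-(1+o(1))w_tz_t+(1+o(1))w_{t+1}z_{t+1}+O(1/T), \tag{3}$$

$$G_t=(1+o(1))w_tc_tz_t-(1+o(1))w_tc_t^2/2. \tag{4}$$

These imply (c). In a good round, $|c_t-z_t|\le\rho|z_t|$ and $|c_t|\le2|z_t|$. So (3) gives the movement bound in (b), and (4) gives $G_t\ge\frac12(1-\rho^2-o(1))w_tz_t^2$. This completes (b) in (L), where $\rho<1$.

In (D), condition (b) requires $G_t\ge0$ with no error term. Here $x_t=-d_t\big(\Phi_t(S_{t-1}+d_t)-\Phi_t(S_{t-1})\big)$, and $c_t=sd_t$ for some $s\in[0,1]$. By convexity,

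$$G_t=(1-s)\Phi_t(S_{t-1})+s\Phi_t(S_{t-1}+d_t)-\Phi_t(S_{t-1}+sd_t)\ge0 .\qquad\square$$

### 3.4 Length hints with $\epsilon\ge1$

In this regime, movement no longer affects the leading term. What matters is how far from the boundary the learner must stay in order to act on a hint. For $n\ge2$, good rounds satisfy $\|c_t\|\le\|z_t\|\le\bar z$, where $\bar z=\min(1,\sqrt\beta)/\alpha$.

**Theorem 3.7.** *In (L) with $\epsilon\ge1$ and $n\ge2$, we have $\mathcal R_T^*\le(\rho^2\bar z/2+o(1))\log T$.*

*Proof.* Let $A=(\rho^2/2+\delta)\bar z$, and let $r\ge A+\bar z+2$ be a constant chosen below. Implied constants in this proof do not depend on $r$. With $N_t=\sqrt{r^2+\|S_{t-1}\|^2}$ and $y_t=S_{t-1}/N_t$, play

$$x_t=-\left(1-\frac{A+a^2\|z_t\|}{N_t}\right)y_t-\left(\frac{1+a^2}2+\delta\right)\frac{z_t}{N_t}.$$

The triangle inequality gives $\|x_t\|\le1-\big(A-(\rho^2/2+\delta)\|z_t\|\big)/N_t\le1$.

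Let $Q_t=\|c_t\|^2-\langle y_t,c_t\rangle^2\ge0$. Then $N_{t+1}^2=(N_t+\langle y_t,c_t\rangle)^2+Q_t$, so

$$N_{t+1}-N_t\le\langle y_t,c_t\rangle+\frac{Q_t}{2(N_t-1)}.$$

Also $|N_{t+1}-N_t|\le\|c_t\|$. For $\Psi_t=N_t-A\log N_t$, it follows that

$$\Psi_{t+1}-\Psi_t\le\left(1-\frac A{N_t}\right)\langle y_t,c_t\rangle+\frac{Q_t}{2N_t}+O\!\left(\frac{\|z_t\|^2}{N_t^2}\right).$$

By (1),

$$\left(\tfrac{1+a^2}2+\delta\right)\langle z_t,c_t\rangle-a^2\|z_t\|\langle y_t,c_t\rangle\ \ge\ \tfrac12Q_t+\tfrac12\big(a^2\|z_t\|-\langle y_t,c_t\rangle\big)^2+\delta a^2\|z_t\|^2 .$$

Combining the last two displays,

$$\langle c_t,x_t\rangle+\Psi_{t+1}-\Psi_t\le-\delta a^2\|z_t\|^2/N_t+O(\|z_t\|^2/N_t^2).$$

The play $x_t$ is within $O(\|z_t\|/N_t)$ of $-(1-A/N_t)y_t$, and the latter vector changes by $O(\|c_t\|/N_t)$ in round $t$. Since $p\ge2$,

$$\|x_{t+1}-x_t\|^p\le2^{p-2}\|x_{t+1}-x_t\|^2=O\big(\|z_t\|^2/N_t^2+\|z_{t+1}\|^2/N_{t+1}^2\big).$$

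As $N_t\ge r$, for a large enough constant $r$ the negative terms absorb all the $O(\cdot)$ terms. Thus $\mathcal R\le\|S_T\|+\Psi_1-\Psi_{T+1}\le r+A\log(1+T)$. Since $\delta$ is arbitrary, the theorem follows. □

**Remark.** For $n=1$, $\epsilon\ge1$ and $B=0$, the regret in (L) is bounded. Run Algorithm 2 with $\Phi_t(S)=\sqrt{r^2+S^2}$. Then (2)–(4) hold with $O(1/r)$ in place of $o(1)$, and without the $O(1/T)$ term. For large $r$ we get $G_t\ge\frac{1-\rho^2}4w_tz_t^2$, while the total movement cost is $O(\sum_tw_t^2z_t^2)$. Since $w_t\le1/r$, a large constant $r$ gives $\mathcal R\le r$.

## 4 Lower bounds

We construct random inputs in which every round is good and which do not depend on the learner's plays. The conjugate of the movement cost is $\phi^*(b)=\max_{v\ge0}(bv-\gamma v^p)$ for $b\ge0$. It is a positive multiple of $b^{p/\epsilon}$, and

$$\phi^*(b)=bv-\gamma v^p\quad\text{when }b=\gamma pv^\epsilon. \tag{5}$$

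The lower bounds of [6] use independent rounds. To obtain the sharp constants, we correlate each cost with the *next* hint. The following lemma handles this by summation by parts, in the spirit of the duality for hedging under transaction costs [10].

**Lemma 4.1.** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration such that $c_t$ is $\mathcal F_t$-measurable and the hint of round $t$ is $\mathcal F_{t-1}$-measurable. Suppose that*

$$c_t=M_t-M_{t-1}+\xi_t-\xi_{t+1}, \tag{6}$$

*where $M$ is a martingale and each $\xi_t$ is $\mathcal F_{t-1}$-measurable with $\|\xi_t\|\le1$. Then every algorithm satisfies*

$$\mathbb E\,\mathcal R\ge\mathbb E\|M_T-M_0\|-\sum_{t=2}^T\mathbb E\,\phi^*(\|\xi_t\|)-4 .$$

*Proof.* Fix the algorithm's random bits. Then $x_t$ is $\mathcal F_{t-1}$-measurable, so

$$\mathbb E\sum_t\langle c_t,x_t\rangle=\mathbb E\Big[\langle\xi_1,x_1\rangle-\langle\xi_{T+1},x_T\rangle+\sum_{t=2}^T\langle\xi_t,x_t-x_{t-1}\rangle\Big].$$

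Now use $\langle\xi,x\rangle+\gamma\|x\|^p\ge-\phi^*(\|\xi\|)$ and $\|S_T\|\ge\|M_T-M_0\|-2$. □

Our one-dimensional adversary has two moves. It plays the longest cost that the hint allows and keeps its direction, or it plays the shortest and reverses. The Barenblatt profile determines the odds and the lengths.

**Theorem 4.2.** *Let $n=1$. In the polynomial regime, $\mathcal R^*_T=(1+o(1))\,\theta_mV_T$.*

*Proof.* The upper bound is Theorem 3.6 with $\delta$ arbitrarily small. For the lower bound, define

$$v(w)=\begin{cases}w&\text{in (D)},\\(\gamma pw/\kappa)^{1/(1-\epsilon)}&\text{in (L)},\end{cases}\qquad b(w)=\gamma p\,v(w)^\epsilon,\qquad \bar b=b(1/R)=o(1).$$

*The adversary.* Start with $M_0=0$ and $d_1=1$. Put

$$w_t=u_t''(M_{t-1}),\qquad b_{t+1}=b(w_t),\qquad b_1=b_2,\qquad \xi_t=b_td_t .$$

Both $b_t$ and $b_{t+1}$ are determined before round $t$, and both are $O(\bar b)$.

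In (D), let $(s^-,s^+)=(0,1)$. In (L), announce $\lambda_t=\alpha b_t/\kappa$ and let $(s^-,s^+)=(b_t,b_t/\kappa)$. For large $T$, both costs $s^\pm d_t$ are admissible and good; in (L) this follows from (1) and $\kappa=a$. Define $M_t$ by (6). The two moves are:

* $c_t=s^+d_t$ and $d_{t+1}=d_t$. Then $M_t-M_{t-1}=J^+d_t$, where $J^+=s^+-b_t+b_{t+1}$.
* $c_t=s^-d_t$ and $d_{t+1}=-d_t$. Then $M_t-M_{t-1}=-J^-d_t$, where $J^-=b_t+b_{t+1}-s^-$.

For large $T$ we have $J^\pm\in[0,2]$. Choose the first move with probability $J^-/(J^++J^-)$, or arbitrarily if both numbers vanish. Then $M$ is a martingale, and its increment has conditional variance $\sigma_t^2=J^+J^-$.

*One round.* We claim that

$$\sigma_t^2=O(R^2/T),\qquad \tfrac12w_t\sigma_t^2-\phi^*(b_{t+1})=\Lambda w_t^m+o(R/T). \tag{7}$$

Lemma 3.5(2) gives $w_t-w_{t-1}=o(1/R)$. Since $b(w)$ is a multiple of a positive power of $w$, it follows that $b_t=b_{t+1}+o(\bar b)$. Abbreviate $w=w_t$, $b=b_{t+1}$ and $v=v(w_t)$.

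In (D), $\sigma_t^2=2b+o(\bar b)$ and $\bar b=\gamma pR^{1-m}=O(R^2/T)$. By (5), $wb-\phi^*(b)=\gamma w^p=\Lambda w^m$. This gives (7).

In (L), $\sigma_t^2=b^2/\kappa+o(\bar b^2)$. The definitions imply $v=bw/\kappa$, so $wb^2/\kappa=bv=\gamma pv^p$. At $w=1/R$ this identity shows that $\bar b^2=O(R^{1-m})=O(R^2/T)$. By (5),

$$\frac{wb^2}{2\kappa}-\phi^*(b)=\gamma\left(1-\frac p2\right)v^p=\Lambda w^m ,$$

which again gives (7).

*Summing over rounds.* We apply Taylor's theorem with Lemma 3.5(2), and then (7) with Lemma 3.5(4):

$$\begin{aligned}\mathbb E[u_t(M_t)\mid\mathcal F_{t-1}]&=u_t(M_{t-1})+\tfrac12\big(w_t+o(1/R)\big)\sigma_t^2\\&=u_{t-1}(M_{t-1})+\phi^*(b_{t+1})+o(R/T).\end{aligned}$$

Sum over $t$, and use $|M_T|\ge u_T(M_T)-u_T(0)$. Lemmas 4.1 and 3.4 then give

$$\mathbb E\,\mathcal R\ge u_0(0)-u_T(0)-o(R)\ge\big(1-\delta^{\frac1{m+1}}\big)\theta_mV_T-o(R).$$

Since $\delta$ is arbitrary, the theorem follows. □

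In higher dimensions the martingale can move orthogonally to its current position, as in [1]. Its final length is then deterministic.

**Theorem 4.3.** *In (D) with $n\ge2$, and in (L) with $\epsilon<1$ and $n\ge3$, we have $\mathcal R_T^*=(1+o(1))V_T$.*

*Proof.* The upper bound is Theorem 3.3. In both constructions below, $\nu_t$ is a unit vector determined by the past and multiplied by a fresh uniform sign, and $\xi_t=bd_t$ for a constant $b$.

*Setting (L).* Let $v=(\kappa T)^{-1/2}$, $b=\gamma pv^\epsilon$ and $s=b/(1-\rho)=o(1)$. Take $M_0=0$, any unit vector $d_1$, and $\lambda_t=\alpha s$. Choose $\nu_t$ orthogonal to both $d_t$ and $M_{t-1}$, and set

$$d_{t+1}=-\rho d_t+a\nu_t,\qquad c_t=s(d_t+\rho d_{t+1})=s(a^2d_t+a\rho\nu_t).$$

Since $a^2+\rho^2=1$, the vector $d_{t+1}$ has unit length and (1) holds with equalities. Equation (6) holds with

$$M_t-M_{t-1}=s(\rho d_t+d_{t+1})=b\kappa^{-1/2}\nu_t .$$

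Thus $\|M_T\|=b\sqrt{T/\kappa}=Tbv$. Lemma 4.1 and (5) give $\mathbb E\,\mathcal R\ge\gamma Tv^p-4=V_T-4$.

*Setting (D).* Let $\sigma=r_0/\sqrt T=o(1)$ and $b=(1+\sqrt\sigma)\alpha\sigma^2/2$. Take a unit vector $M_0$, choose $\nu_t\perp M_{t-1}$, and set

$$M_t=M_{t-1}+\sigma\nu_t,\qquad d_t=(-1)^t\frac{M_{t-1}}{\|M_{t-1}\|},\qquad c_t=\sigma\nu_t+b(d_t-d_{t+1}).$$

Then (6) holds. For large $T$ every round is admissible and good, because $\|c_t\|\le\sigma+2b$ and

$$\langle c_t,d_t\rangle=b\left(1+\frac{\|M_{t-1}\|}{\|M_t\|}\right)\ge b(2-\sigma^2)\ge\alpha(\sigma+2b)^2 .$$

We have $\|M_T-M_0\|\ge r_0-1$. The definition of $r_0$ gives $\alpha\sigma^2/2=\gamma pv^\epsilon$ for $v=1/(\alpha r_0)$. So (5) yields

$$T\phi^*(b)=(1+o(1))\left(r_0/2-\Lambda Tr_0^{-m}\right).$$

Lemma 4.1 now gives $\mathbb E\,\mathcal R\ge r_0/2+\Lambda Tr_0^{-m}-o(R)=V_T-o(R)$. □

The logarithmic lower bound does not use the movement cost. It combines a steady drift with sideways noise, as do the constructions in [4, 13].

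**Theorem 4.4.** *In (L) with $\epsilon\ge1$ and $n\ge2$, we have $\mathcal R_T^*=(\rho^2\bar z/2+o(1))\log T$.*

*Proof.* The upper bound is Theorem 3.7. Let $\mu=a^2\bar z$, $\sigma=a\rho\bar z$ and $\lambda_t=\alpha\bar z$. Take $d_t=S_{t-1}/\|S_{t-1}\|$, with $d_1$ arbitrary. Let $c_t=\mu d_t+\sigma\nu_t$, where $\nu_t\perp d_t$ is a unit vector with a fresh uniform sign. Then $\|c_t\|=a\bar z\le1$, condition (1) holds, and $\mathbb E\langle c_t,x_t\rangle\ge-\mu$.

Since $\|S_t\|^2=(\|S_{t-1}\|+\mu)^2+\sigma^2$,

$$\|S_t\|-\|S_{t-1}\|-\mu=\frac{\sigma^2}{\|S_t\|+\|S_{t-1}\|+\mu}.$$

Hence $\|S_t\|\ge\mu t$. The right side then tends to zero, so $\|S_t\|/t\to\mu$. Summing gives

$$\mathbb E\,\mathcal R\ge\|S_T\|-\mu T=\left(\frac{\sigma^2}{2\mu}+o(1)\right)\log T,$$

and $\sigma^2/\mu=\rho^2\bar z$. □

For perfect hints, the argument of [6, Theorem 4.2] becomes exact once its increments are made orthogonal.

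**Proposition 4.5.** *Suppose hints are perfect, $n\ge2$, $\epsilon\le1$ and $T\ge2$. Put $v=(T-1)^{-1/2}$ and $b=\gamma pv^\epsilon$. If $b\le1$, then $\mathcal R_T^*=\gamma(T-1)^{(1-\epsilon)/2}$.*

*Proof.* Let $c_1=0$. For $t\ge2$, let $c_t\perp S_{t-1}$ have length $b$ and a fresh uniform sign. Since $\mathbb E\langle c_t,x_{t-1}\rangle=0$, the expected cost of round $t\ge2$, including the move to $x_t$, is at least $-\phi^*(b)$. Also $\|S_T\|=(T-1)bv$. By (5), $\mathbb E\,\mathcal R\ge(T-1)\gamma v^p$.

Conversely, let $r=b/v$ and $x_0=0$, and let $x_t$ be the projection of $x_{t-1}-c_t/r$ onto the ball. For $\|x^\star\|\le1$, the projection inequality gives

$$\langle c_t,x_t-x^\star\rangle\le\tfrac r2\big(\|x_{t-1}-x^\star\|^2-\|x_t-x^\star\|^2-\|x_t-x_{t-1}\|^2\big).$$

The function $\gamma y^p-ry^2/2$ on $y\ge0$ is maximized at $y=v$. Therefore $\mathcal R\le r/2+(T-1)(\gamma v^p-rv^2/2)=(T-1)\gamma v^p$. □

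## 5 Conclusions

With hints and superlinear movement costs, a potential of curvature $w$ costs the learner $\Lambda w^m$ per round. This turns the heat equation of classical OLO into the porous medium equation, which accounts for both exponents of [6] and gives their constants.

For $\epsilon>0$, one case with unbounded regret remains without a sharp constant: imperfect length hints with $n=2$ and $\epsilon<1$. There, Theorem 3.3 and the one-dimensional lower bound determine the regret only up to a constant factor. Our algorithms also use $T$, $\alpha$ and $\beta$, which the meta-algorithm of [6] does not need. The exact price of not knowing them is open.

## A Proof of Lemma 3.5

Part 1 follows from $u=\mathbb E|S-\ell Y|$, because $Y$ has mean zero and a continuous density.

The times involved satisfy $\delta T\le\tau\le2T$. Hence $\ell=\Theta(R)$ and $\frac d{d\tau}\log\ell=\frac1{(m+1)\tau}=O(1/T)$.

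For part 2, recall that $u''=U''(S/\ell)/\ell$, where $U''$ is continuous and supported on $[-1,1]$. This gives the bounds on size and support. The two values being compared both vanish unless $|S|=O(R)$. In that case their arguments $S/\ell$ differ by $O(1/R)$, and their prefactors $1/\ell$ have ratio $1+O(1/T)$. Uniform continuity of $U''$ finishes the proof of this part.

For part 3, with $y=S/\ell$ we have $|\partial_\tau u'|=|y|\,U''(y)\,\frac d{d\tau}\log\ell=O(1/T)$.

For part 4, Lemma 3.4 gives $u_{t-1}(S)-u_t(S)=\Lambda\int_{t-1}^tu_s''(S)^m\,ds$. By part 2, the integrand is $u_t''(S)^m+o(R^{-m})$, and $\Lambda R^{-m}=R/T$. □
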